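# Limits on the motion energy saved by the weighted-$D^2$ sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande proposed the weighted-$D^2$ sampling for deploying $k$ mobile sensors, and observed in simulations that it shortens their subsequent motion. In this paper we bound this saving for every control law that reaches coverage within a factor $1+\delta$ of the optimum. We assume a fixed positive Lipschitz density $\phi$ on the unit square, a sampling grid of size $o(k^{-1/2})$, and $k^{-1/3}\le\delta\to0$. We prove that the expected total squared displacement is at least $(\frac1{12\pi}-o(1))\ln\frac1\delta$, and that the expected distance per sensor is at least of order $\sqrt{\ln(1/\delta)/k}$. For independent sampling proportional to $\sqrt\phi$ and $\delta\ge k^{-1/4}$, the least expected total squared displacement is $(\frac1{4\pi}+o(1))\ln\frac1\delta$. In this regime the weighted-$D^2$ sampling can therefore improve on independent sampling by a factor of at most three.

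## 1 Introduction

*Motion energy* is a scarce resource in a mobile sensor network. The sensors are first deployed and then move until they cover their region well, so the initial configuration determines how much motion is needed.

Deshpande [1] proposed to choose this configuration by the *weighted-$D^2$ sampling*, a version of $k$-means++ [2]. That paper proves an $O(\log k)$ guarantee on the initial coverage, up to a discretization error. It also reports, for 10 and 20 sensors, that the Lloyd descent travels 25–34% less than it does from a uniform random start. No theorem accompanies this observation.

There is reason to hope for a much larger saving in large networks. Independent points form surpluses and deficits at every scale, and removing them costs a logarithmic factor in the plane [3]. The weighted-$D^2$ sampling steers new sensors toward deficits, and some repulsive point processes avoid the logarithm altogether [4].

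We show that the logarithm survives. For a positive Lipschitz density on a square and a grid much finer than the sensor spacing, we bound from below the motion needed to reach nearly optimal coverage. The bound holds even for a central controller that chooses the destination after seeing the sample. Its leading constant is one third of the exact constant for independent sampling, which we also determine. Neither constant depends on the density.

We prove the lower bound in three steps. First, nearly optimal coverage forces the Voronoi cells to have nearly equal masses. Second, a covariance identity measures how much of the sampling noise is left uncorrected by later choices. Third, we turn this noise into a dual certificate for the relocation problem.

**Organization:** Section 2 reviews earlier work, and Section 3 states our results. Sections 4, 5 and 6 carry out the three steps. Section 7 treats independent sampling, and Section 8 concludes. The Appendix proves the local estimates on the sampling process.

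## 2 Related work

The coverage problem and its Lloyd controller are due to Cortés et al. [5]. The worst-case cost of the $D^2$ sampling is well understood. Arthur and Vassilvitskii [2] proved that its ratio is $\Theta(\log k)$, and Bhattacharya et al. [6] gave planar lower bounds. Makarychev et al. [7] improved the constant, and Reddy [8] recently determined the exact ratio. These results do not concern motion. The displacement of independently placed sensors has been studied for coverage with a fixed sensing range, for example in [9].

The closest results are on random matching. Ajtai, Komlós and Tusnády [3] found the planar logarithm. Ambrosio, Stra and Trevisan [10] proved that the empirical probability measure $\mu_n$ of $n$ independent uniform points in the unit square satisfies
$$\mathrm E\,W_2^2(\mu_n,\mathrm{Leb})=(1+o(1))\frac{\ln n}{4\pi n},\tag{1}$$
where $W_2^2$ is the least quadratic transport cost. Nonuniform densities are treated in [11], and hyperuniform processes in [4]. In these works the target is fixed or sampled independently. Our target is the most convenient of all nearly optimal configurations, and our sample corrects itself. We borrow from [10] the use of a smoothed Green function in the dual problem, and of Lipschitz truncation for the average distance.

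Section 4 follows the moment method of Fejes Tóth and Gruber, as presented by Bourne and Cristoferi [12]. Deformed hexagonal quantizers were studied by Caglioti et al. [13]. Exponential clocks for $k$-means++ appear in [7], and chains of dependence are a standard tool for sequential adsorption [14]. To our knowledge, no lower bound on the motion after $D^2$ sampling was known, nor the sharp dependence on $\delta$ for independent points.

## 3 Relocation problem and weighted-$D^2$ sampling

### 3.1 Relocation problem formulation

Let $Q=[0,1]^2$, and fix a strictly positive Lipschitz probability density $\phi$ on $Q$. The density simulated in [1] is an example. The coverage cost of $P=(p_1,\dots,p_k)\in Q^k$ is
$$H(P)=\int_Q\min_i|q-p_i|^2\phi(q)\,dq .$$
Call $P'\in Q^k$ *$\delta$-optimal* if $H(P')\le(1+\delta)\min H$. Define
$$\mathcal E_\delta(P)=\min_{P'}\sum_i|p_i-p_i'|^2,\qquad \mathcal L_\delta(P)=\min_{P'}\frac1k\sum_i|p_i-p_i'|,$$
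with both minima taken over $\delta$-optimal $P'$. Thus $\mathcal E_\delta$ is the least control energy $\sum_i\int_0^1|\dot p_i|^2dt$ that achieves this coverage, and $\mathcal L_\delta$ is the least average distance traveled.

### 3.2 Two initial sensor configurations

Divide $Q$ by a square grid of size $\varepsilon$. Let $w_j$ and $x_j$ be the $\phi$-mass and the center of mass of cell $j$. The weighted-$D^2$ sampling places the first sensor at $x_j$ with probability $w_j$. It places each further sensor at $x_j$ with probability proportional to $w_jD(x_j)^2$, where $D$ is the distance to the sensors already placed. We denote the result by $P_{D^2}$. We also allow $\varepsilon=0$, which means sampling directly from $\phi$ and then from $\phi D^2$.

The following theorem is our main result.

**Theorem 1.** *Let $k\to\infty$ with $\varepsilon\sqrt k\to0$, $\delta\to0$ and $\delta\ge k^{-1/3}$. Then*
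$$\mathrm E[\mathcal E_\delta(P_{D^2})]\ge\Big(\frac1{12\pi}-o(1)\Big)\ln\frac1\delta .$$
*Moreover, for a constant $c=c(\phi)>0$ and all large $k$,*
$$\mathrm E[\mathcal L_\delta(P_{D^2})]\ge c\sqrt{\ln(1/\delta)/k}.$$

The tolerance $\delta$ may tend to zero arbitrarily slowly. By monotonicity in $\delta$, reaching an exact optimum takes expected energy at least $(\frac1{36\pi}-o(1))\ln k$.

For comparison, let $P_{\rm ind}$ consist of $k$ independent points with density proportional to $\sqrt\phi$. This is the limiting density of asymptotically optimal configurations [15, Theorem 7.5]. For constant $\phi$ it is the uniform deployment. For other $\phi$ the uniform deployment has the wrong density and needs energy of order $k$, a loss that $P_{\rm ind}$ already removes.

**Theorem 2.** *Let $k\to\infty$ with $\delta\to0$ and $\delta\ge k^{-1/4}$. Then*
$$\mathrm E[\mathcal E_\delta(P_{\rm ind})]=\Big(\frac1{4\pi}+o(1)\Big)\ln\frac1\delta .$$

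When both theorems apply,
$$\liminf_{k\to\infty}\frac{\mathrm E[\mathcal E_\delta(P_{D^2})]}{\mathrm E[\mathcal E_\delta(P_{\rm ind})]}\ge\frac13 .$$
Since $\mathcal L_\delta\le\sqrt{\mathcal E_\delta/k}$, the average distance also improves by at most a constant factor.

### 3.3 Scaling and notation

In the proofs we magnify $Q$ to $\Omega=\sqrt k\,Q$, so that the least energy becomes $k\mathcal E_\delta$. Put
$$\lambda(x)=\frac{\sqrt{\phi(x/\sqrt k)}}{\int_Q\sqrt\phi},\qquad \Lambda=\ln\frac1\delta,\qquad \kappa=\frac\Lambda{4\pi}.$$
Positive constants $c,C$ depend only on $\phi$ and on the order of any moment being estimated. Subscripts indicate other dependence, and $k$ is always large.

We have $c\le\lambda\le C$ and $\int_\Omega\lambda=k$, and $\lambda$ is $C/\sqrt k$-Lipschitz. The coverage cost of $P'$ is proportional to
$$F(P')=\int_\Omega\lambda^2D'^2,$$
where $D'$ is the distance to $P'$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a function $h$ we put $\|h\|_*^2=\sum_U\sup_U|h|^2$, summing over the unit squares of the integer grid.

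## 4 Nearly optimal coverage and its relation to cell masses

Let $V_i$ be the Voronoi cells of $P'$, and put $m_i=\int_{V_i}\lambda$. If sensors coincide, all but one of them receive an empty cell. Note that $\sum_i m_i=k$.

**Theorem 3.** *Every $P'$ satisfies*
$$F(P')\ge c_6k+c\sum_i(m_i-1)^2-C\sqrt k,\qquad c_6=\frac5{18\sqrt3}.$$
*Also $\min F\le c_6k+Ck^{2/3}$. Consequently, for $k^{-1/3}\le\delta\le1$, every $\delta$-optimal $P'$ satisfies*
$$\sum_i(m_i-1)^2\le C\delta k,\qquad \int_\Omega D'^2\le Ck.\tag{2}$$

*Proof:* We use two classical facts [12, Lemmas 2.3 and 2.6]. The cells of a partition of a square into convex polygons have at most six sides on average. A convex $n$-gon of area $a$ has second moment at least $c_na^2$ about any point, where
$$c_n=\frac1{2n}\Big(\frac13\tan\frac\pi n+\cot\frac\pi n\Big)\ge\frac1{2\pi}.$$

The minimum over $m$ of $c_nm^2-c_6(2m-1)$ is $c_6(1-c_6/c_n)$. For $n=3,4,5,7$ this exceeds $0.026$, $0.006$, $0.0014$ and $-0.0006$, respectively. For $n\ge8$ it exceeds $-0.0013$. So for $n\ne6$ it exceeds $(6-n)/1000$ by a fixed margin, while for $n=6$ the quadratic equals $c_6(m-1)^2$. Hence
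$$c_nm^2\ge c_6(2m-1)+\frac{6-n}{1000}+c(m-1)^2.\tag{3}$$

Let $F_i$ be the cost of a nonempty cell, $n_i$ its number of sides, and $d_i=\max_{V_i}|x-p_i'|$. Shrink $V_i$ by a factor of four about its point farthest from $p_i'$. The image lies in $V_i$, at distance at least $d_i/2$ from $p_i'$. Thus $F_i\ge cm_id_i^2$. Also $m_i\le Cd_i^2$.

If $d_i$ exceeds a large constant, these bounds give $F_i\ge2c_6m_i+cm_i^2$. Otherwise $\lambda$ varies by $O(k^{-1/2})$ on the cell, and $F_i\ge c_{n_i}m_i^2-C/\sqrt k$. In both cases, after decreasing $c$, the quantity $F_i+C/\sqrt k$ is at least the right side of (3) at $(m_i,n_i)$. This also holds for empty cells with $n_i=6$. Summing proves the first claim.

For the second claim, divide $\Omega$ into squares $Z$ of side $b\asymp k^{1/3}$. Let $\bar\lambda$ be the mean of $\lambda$ on $Z$. Take a regular hexagonal tiling with cell area $1/\bar\lambda$, and put a sensor at the center of each hexagon contained in $Z$. This uses at most $\bar\lambda b^2$ sensors. The cost of $Z$ is at most
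$$\frac{c_6}{\bar\lambda}\int_Z\lambda^2+Cb\le c_6\bar\lambda b^2+C\frac{b^4}k+Cb.$$
Summing over $Z$ finishes the proof. ∎

## 5 Guarantees on the noise left by the weighted-$D^2$ sampling

We run the sampling in continuous time. Start with the measure $\lambda^2dx/(4\beta^2)$ on $\Omega$, where $\beta$ is the constant of Theorem 4. Move the mass of each grid cell to its center of mass, and call the result $\nu$.

At time $0$, place one sensor with law proportional to $\nu$. Afterwards sensors are born at rate $D_{t-}(x)^2\nu(dx)$, where $D_t$ is the distance to the current sensors. The first $k$ sensors have exactly the law of $P_{D^2}$.

Let $X_t$ be the counting measure of the sensors, $N_t$ their number, and $\mathcal F_t$ the history. Write $X_t(f)=\int f\,dX_t$. Let $M(dx,dt)$ be the measure of births minus its compensator $D_{t-}(x)^2\nu(dx)dt$.

The generator and the semigroup of the process are
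$$\mathcal A\Phi(X)=\int[\Phi(X+x)-\Phi(X)]D_X(x)^2\nu(dx),\qquad \Pi_s=e^{s\mathcal A},$$
where $X+x$ has an extra sensor at $x$. For fixed $k$ the total rate is bounded, so $\mathcal A$ is a bounded operator on functions of at most linear growth in the number of sensors. With $\Phi_f(X)=X(f)$, define the signed measure
$$\chi_{s,X,x}(f)=\Pi_s\Phi_f(X+x)-\Pi_s\Phi_f(X).$$
This is the expected effect of one extra sensor after time $s$.

**Theorem 4.** *There is an absolute constant $\beta\in(0,\infty)$ for which the following hold when $\varepsilon\sqrt k\to0$.*

*(a) The variables $X_2(U)$ and $D_t(x)/(1+t^{-1/4})$ have bounded moments of every order, uniformly in $k$, unit squares $U$, $x\in\Omega$ and $0<t\le2$.*

*(b) Fix $t\in(0,2]$, and let $x_k\in\Omega$ satisfy $\operatorname{dist}(x_k,\partial\Omega)\to\infty$. Then*
$$\lambda(x_k)\,\mathrm E D_t(x_k)^2\to2\beta^2/\sqrt t.$$
*For each $\eta>0$ there is an integer $b$, independent of the sequence, such that the square $U$ of side $b$ centered at $x_k$ satisfies*
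$$\limsup_k\big\|X_t(U)/b^2-\lambda(x_k)\sqrt t\,\big\|_2<\eta.$$

*(c) For $0<\eta\le t\le2$ and $x\in\Omega$, the variable*
$$I_t(x)=\sup_{0\le s\le2-t}\int(1+|y-x|)^2\,|\chi_{s,X_t,x}|(dy)$$
*satisfies $\|I_t(x)\|_4\le C_\eta$.*

The proof is in the Appendix. Since the sequence in (b) is arbitrary, (b) holds uniformly over points at distance at least $k^{1/3}$ from $\partial\Omega$. There the mean birth rate per unit area is asymptotically $\lambda/(2\sqrt t)$.

Fix $\eta\in(0,1/4)$. By (a) and (b), $N_t/k\to\sqrt t$ in $L^1$. Hence the event
$$G=\big\{\mathrm E[N_{1-\eta}\mid\mathcal F_\eta]\le k\le \mathrm E[N_{1+\eta}\mid\mathcal F_\eta]\big\}$$
has probability tending to one. On $G$, let $T$ be the first time in $[1-\eta,1+\eta]$ at which the continuous function $t\mapsto\mathrm E[N_t\mid\mathcal F_\eta]$ equals $k$. Off $G$, put $T=1$. Both $G$ and $T$ are $\mathcal F_\eta$-measurable. Set
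$$Y=X_T-\mathrm E[X_T\mid\mathcal F_\eta].$$

**Lemma 5.** *Every bounded deterministic function $h$ satisfies*
$$\mathrm E\,Y(h)^2\le C_\eta\|h\|_*^2.\tag{4}$$
*In particular, $\mathrm E[1_G(N_T-k)^2]\le C_\eta k$. If $K$ is 1-Lipschitz with $0\le K(0)\le\sqrt k$, then the random function*
$$g(y)=\int_\eta^{1-\eta}\!\!\int_\Omega K(y-x)\frac{\sqrt t}{\lambda(x)}\,M(dx,dt)\tag{5}$$
*satisfies*
$$\mathrm E[1_GX_T(g)]=\mathrm E[1_GY(g)]\ge\big(\tfrac13-C\eta\big)kK(0)-C_\eta k.\tag{6}$$

*Proof:* Write $\chi_{t,x}=\chi_{T-t,X_{t-},x}$. For $\eta\le t\le T$, the martingale $\Pi_{T-t}\Phi_h(X_t)$ jumps by $\chi_{t,x}(h)$ at a birth at $x$. Therefore
$$Y(h)=\int_\eta^T\!\!\int\chi_{t,x}(h)\,M(dx,dt).\tag{7}$$
For almost every $t$ we have $|\chi_{t,x}(h)|\le I_t(x)h^*(x)$, where $h^*(x)=\sup_y|h(y)|(1+|y-x|)^{-2}$. Also $\int(h^*)^2d\nu\le C\|h\|_*^2$. The martingale isometry and Theorem 4(a),(c) now give (4).

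The equality in (6) holds because $\mathrm E[g\mid\mathcal F_\eta]=0$. The isometry applied to (5) and (7) gives
$$\mathrm E[1_GY(g)]=\mathrm E\Big[1_G\int_\eta^{1-\eta}\!\!\sqrt t\int\chi_{t,x}\Big(\frac{K(\cdot-x)}{\lambda(x)}\Big)D_t(x)^2\nu(dx)\,dt\Big].$$
Indeed, this is immediate when $K(y-x)$ is replaced by a product $f_1(y)f_2(x)$, and it extends by uniform approximation on $\Omega^2$.

Now $|K(y-x)/\lambda(x)-K(0)/\lambda(y)|\le C|y-x|$. By Theorem 4(a),(c), replacing the argument of $\chi_{t,x}$ by the function $K(0)/\lambda$ changes the expectation by at most $C_\eta k$.

The generator commutes with its semigroup. So for bounded $f$ and $\eta<t<T$,
$$\mathrm E\Big[\int\chi_{t,x}(f)D_t^2\,d\nu\,\Big|\,\mathcal F_\eta\Big]=\Pi_{t-\eta}\mathcal A\Pi_{T-t}\Phi_f(X_\eta)=\mathrm E\Big[\int fD_T^2\,d\nu\,\Big|\,\mathcal F_\eta\Big].$$
The right side does not depend on $t$. Take $f=1/\lambda$. Since $D_T\ge D_{1+\eta}$ and $\Pr(G)\to1$, Theorem 4(a),(b) give
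$$\mathrm E\Big[1_G\int\lambda^{-1}D_T^2\,d\nu\Big]\ge\frac{(1-o(1))k}{2\sqrt{1+\eta}}.$$
Finally, $\int_\eta^{1-\eta}\sqrt t\,dt\ge\frac23-2\eta$, which proves (6). ∎

## 6 Lower bounds on the sensor motion

Put $R=\delta^{-1/2}\le k^{1/6}$ and $r=\Lambda^3$. Fix a smooth cutoff $\psi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Define $g$ by (5), with the kernel
$$K(x)=\frac1{4\pi}\,\psi(|x|/R)\ln\frac{R^2}{r^2+|x|^2}.$$
Direct calculation gives
$$K(0)\sim\kappa,\qquad\int|\nabla K|^2\sim\kappa,\qquad\|K\|_*\le CR,\qquad|\nabla^jK(x)|\le\frac C{(r+|x|)^j}\quad(j=1,2,3).$$

The martingale defining $\nabla^jg(y)$ has quadratic variation at most $CX_2(|\nabla^jK(y-\cdot)|^2)$. The Burkholder–Davis–Gundy inequality, Minkowski's inequality and Theorem 4(a) give $\|\nabla^jg(y)\|_q\le C\|\nabla^jK\|_*$ for $0\le j\le3$. By the Sobolev inequality on a unit square $U$,
$$\big\|\sup_U|g|\big\|_q\le CR,\qquad\big\|\sup_U|\nabla g|\big\|_q\le C\sqrt\Lambda,\qquad\big\|\sup_U|\nabla^2g|\big\|_q\le C/r.\tag{8}$$
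Let $A_j(x)=\sup_y|\nabla^jg(y)|(1+|y-x|)^{-1/2}$. Summing $q$th powers over unit squares, with $q>4$, gives for moments of every order
$$\|A_1(x)\|_q\le C\sqrt\Lambda,\qquad\|A_2(x)\|_q\le C/r.\tag{9}$$

The other half of the dual certificate is
$$\Gamma(x)=\sup_y\{2g(x)-2g(y)-|x-y|^2\}\ge0.$$

**Lemma 6.** $\mathrm E X_T(\Gamma)\le(\frac13+C\eta)k\kappa$.

*Proof:* Put $d=|x-y|$. The expression in braces is positive only if $d\le2A_1(x)\sqrt{1+d}$, which forces $\sqrt{1+d}\le1+2A_1(x)$. Taylor's formula then gives
$$\Gamma\le|\nabla g|^2+A_2(1+2A_1)^5.$$

Choose $b$ from Theorem 4(b) at time $1+\eta$, and cover $\Omega$ by a grid of squares of side $b$. On such a square $U$, with center $z$, we have $A_j\le C_bA_j(z)$. Hence
$$\sup_U\Gamma\le|\nabla g(z)|^2+C_bA_2(z)(1+A_1(z))^5.$$
By (9), the last term has $L^2$ norm at most $C_b\Lambda^{5/2}/r=o(1)$. The squares centered within $2k^{1/3}$ of $\partial\Omega$ contribute $o(k\Lambda)$ in total. For every other square, the isometry and Theorem 4(a),(b) give
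$$\mathrm E|\nabla g(z)|^2=\int_\eta^{1-\eta}\!\!\int|\nabla K(z-x)|^2\frac{t\,\mathrm ED_t(x)^2}{\lambda(x)^2}\nu(dx)\,dt\le(1+o(1))\frac\kappa{3\lambda(z)}.$$
Here we used $\int_0^1\frac12\sqrt t\,dt=\frac13$. By the Cauchy–Schwarz inequality, Theorem 4(b) and (8),
$$\mathrm E\big[X_{1+\eta}(U)|\nabla g(z)|^2\big]\le b^2\lambda(z)\sqrt{1+\eta}\;\mathrm E|\nabla g(z)|^2+C\eta b^2\Lambda.$$
Sum over $U$ and use $X_T\le X_{1+\eta}$. ∎

We can now prove the main result.

*Proof of Theorem 1, energy:* Let $P'$ be $\delta$-optimal, and put $v_i=\min(m_i,1)$. For $i\le\min(k,N_T)$,
$$|p_i-p_i'|^2\ge2v_ig(p_i)-2v_ig(p_i')-\Gamma(p_i).\tag{10}$$
We sum these inequalities. By (2), replacing $v_i$ by one in the first term costs at most $C\sqrt{\delta k\,X_T(g^2)}$.

For the second term, write $v_ig(p_i')=(v_i/m_i)\int_{V_i}g(p_i')\lambda$ when $m_i>0$. On $V_i$ we have $|g(p_i')-g|\le A_1(1+D')^{3/2}$. Also $m_i(1-v_i/m_i)^2\le(m_i-1)^2$. Hölder's inequality and (2) give
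$$\sum_{i\le k}v_ig(p_i')\le\int_\Omega g\lambda+C\Big(\delta k\int_\Omega g^2\Big)^{1/2}+Ck^{3/4}\Big(\int_\Omega A_1^4\Big)^{1/4}.$$
Accounting for the $|N_T-k|$ indices omitted in (10), we obtain
$$k\mathcal E_\delta\ge2X_T(g)-X_T(\Gamma)-2\int_\Omega g\lambda-\mathrm{Err},\tag{11}$$
where
$$\mathrm{Err}=2|N_T-k|\sup_\Omega|g|+C\sqrt{\delta k}\Big(X_T(g^2)+\int_\Omega g^2\Big)^{1/2}+Ck^{3/4}\Big(\int_\Omega A_1^4\Big)^{1/4}.$$
The right side of (11) no longer involves $P'$.

By (8), $\|\sup_\Omega|g|\|_8\le CRk^{1/8}$. Thus Lemma 5, Theorem 4(a), (8) and (9) yield
$$\mathrm E[1_G\mathrm{Err}]\le C_\eta Rk^{5/8}+C\sqrt\delta\,Rk+Ck\sqrt\Lambda=o(k\Lambda).$$
Also $\mathrm E[1_G\int g\lambda]=0$. Multiply (11) by $1_G$ and apply Lemmas 5 and 6:
$$\mathrm E[\mathcal E_\delta]\ge\big(\tfrac23-\tfrac13-C\eta-o(1)\big)\kappa .$$
Since $\eta$ is arbitrary, the energy bound follows. ∎

*Proof of Theorem 1, distance:* Fix $\eta$ so small that (6) gives $\mathrm E[1_GY(g)]\ge k\kappa/4$. Write $[u]=|u|/R+|\nabla u|$, and put $\ell=a\sqrt\Lambda$ for a large constant $a$.

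We use the standard Lipschitz truncation [16]. On the set where the Hardy–Littlewood maximal function of $[g]$ is at most $\ell$, the function $g$ is $C\ell$-Lipschitz and bounded by $\ell R$. The complement has area at most $C\ell^{-4}\int[g]^4$. Extend $g$ from this set to a function $\tilde g$ with the same two bounds. Then $w=g-\tilde g$ satisfies, by (8),
$$\mathrm E\int[w]^2\le C\ell^{-2}\,\mathrm E\int[g]^4\le Ck\Lambda/a^2.$$

Let $\sigma$ be a smooth radial probability density supported in $|x|<1/2$. Let $V$ be the smooth radial field with $\operatorname{div}V=\sigma$, so that $V(x)=x/(2\pi|x|^2)$ for $|x|\ge1/2$. Put
$$\sigma_R=R^{-2}\sigma(\cdot/R),\qquad J=V-R^{-1}V(\cdot/R).$$
Both vanish for $|x|\ge R$, and $\sigma=\sigma_R+\operatorname{div}J$. Moreover $\|\sigma_R\|_*\le C/R$ and $\|J\|_*\le C\sqrt\Lambda$. Integration by parts gives
$$Y(w*\sigma)=\int w\,(Y*\sigma_R)-\int\nabla w\cdot(Y*J).$$
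The integrands vanish outside a deterministic set of area $Ck$. Hence (4) and the Cauchy–Schwarz inequality give $\mathrm E|Y(w*\sigma)|\le Ck\Lambda/a$. By (8), $\mathrm E|Y(g-g*\sigma)|\le Ck\sqrt\Lambda$. For large $a$, the function
$$f=\tilde g*\sigma-\mathrm E[\tilde g*\sigma\mid\mathcal F_\eta]$$
therefore satisfies
$$\mathrm E[1_GX_T(f)]=\mathrm E[1_GY(\tilde g*\sigma)]\ge k\kappa/8,\qquad\mathrm E\Big[1_G\int_\Omega f\lambda\Big]=0.$$

This function is $C\ell$-Lipschitz and bounded by $2\ell R$. By (2), every $\delta$-optimal $P'$ satisfies
$$\sum_if(p_i')-\int_\Omega f\lambda\le2\ell R\sum_i|m_i-1|+C\ell\int_\Omega D'\le C\ell k.$$
Consequently,
$$C\ell\sum_i|p_i-p_i'|\ge X_T(f)-\int_\Omega f\lambda-2\ell R|N_T-k|-C\ell k.$$
Taking expectations on $G$ gives $\mathrm E\min_{P'}\sum_i|p_i-p_i'|\ge ck\sqrt\Lambda$. This minimum equals $k^{3/2}\mathcal L_\delta$. ∎

## 7 Comparison with independent sampling

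*Proof of Theorem 2, lower bound:* Realize $P_{\rm ind}$ as the first $k$ arrivals of a Poisson process with rate $\lambda(x)\,dx\,dt$. Take $T=1$, let $G$ be the sure event, and put
$$g(y)=\int_\Omega\frac{K(y-x)}{\lambda(x)}\big(X_1(dx)-\lambda(x)dx\big).$$
Then $\mathrm E g=0$, $\operatorname{Var}N_1=k$ and $\mathrm EX_1(g)=kK(0)$. Away from the boundary, $\mathrm E|\nabla g(z)|^2\sim\kappa/\lambda(z)$.

Poisson counts satisfy the moment bounds and the law of large numbers used in Section 6. Hence (8), (9), (11) and the bound on $\mathrm{Err}$ remain valid. The proof of Lemma 6 gives $\mathrm EX_1(\Gamma)\le(1+o(1))k\kappa$. So (11) yields $\mathrm E[\mathcal E_\delta]\ge(1-o(1))\kappa$. ∎

*Proof of Theorem 2, upper bound:* We bend a hexagonal lattice to follow the fluctuations of the sample at large scales. The sensors then need to remove only the fluctuations at small scales.

Now take $R\asymp\Lambda^3\delta^{-1/2}$ and $b\asymp R^2$, with $\sqrt k/b$ and $b/R$ integers. Put $\theta=\Lambda^2/R$. Then
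$$\theta^2=o(\delta),\qquad \Lambda/b\le\theta^2,\qquad b/\sqrt k=o(1/R).$$
Divide $\Omega$ into *blocks* $Z$ of side $b$, and each block into *boxes* $U$ of side $R$ with centers $z_U$. Let $n_Z$ and $n_U$ count their sensors. Let $\bar\lambda$ be the mean of $\lambda$ on $Z$, and put $\xi_U=n_U/(\bar\lambda R^2)-1$. Call $Z$ *good* if
$$n_Z\ge\int_Z\lambda-\Lambda b\qquad\text{and}\qquad|\xi_U|\le\Lambda/R\ \text{ for all }U\subset Z.$$

*The destinations.* For a good block, with $\sigma$ and $V$ as in Section 6, define
$$\Psi(x)=x+\sum_{U\subset Z}\xi_UR\,V\Big(\frac{x-z_U}R\Big).$$
Since $|\nabla^jV(x)|\le C(1+|x|)^{-j-1}$, we have
$$|\nabla\Psi-I|\le C(\Lambda/R)\ln(b/R)\le C\theta,\qquad|\nabla^2\Psi|\le C\Lambda/R^2\le C\theta^2.$$
Thus $\Psi$ is a diffeomorphism of the plane. On $U$ put $\varrho(x)=\bar\lambda\big(1+\xi_U\sigma((x-z_U)/R)\big)$. Then $\int_U\varrho=n_U$ and $\bar\lambda\det\nabla\Psi=\varrho+O(\theta^2)$.

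Pull back by $\Psi$ a regular hexagonal tiling with cell area $\alpha=(1+C_0\theta^2)/\bar\lambda$. Keep the cells contained in $Z$, and call the preimages of their centers *sites*. The density $\mu=\alpha^{-1}\det\nabla\Psi$ gives each cell mass one. For large $C_0$ we have $(1-C\theta^2)\varrho\le\mu\le\varrho$. In particular, $Z$ has at least $\int_Z\lambda-C\theta^2b^2$ sites.

*The energy.* In each box of a good block, transport the sensors first to the uniform measure of mass $n_U$, and then to $\varrho$.

Given the counts, the sensors in $U$ are independent. Each can be coupled to a uniform point with failure probability $O(R/\sqrt k)$, at expected squared distance $O(R^3/\sqrt k)=o(1)$. Since $n_U\asymp R^2$, equation (1) bounds the expected cost of the first transport by $(1+o(1))R^2\kappa$.

For the second transport, rescale a solution of the Neumann problem $\Delta u=\sigma-1$ on the unit square. The transport cost is at most the Dirichlet energy of the rescaled solution divided by a common lower bound for the two densities [10, Proposition 2.3]. This gives $C\xi_U^2R^4$, whose expectation is $O(R^2)$.

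Keep the fraction $\mu/\varrho$ of the mass arriving in each kept cell, and send it to the site, a distance $O(1)$ away. The result is a fractional matching that fills every site and uses each sensor at most once. The bipartite matching polytope is integral, so some actual matching costs no more. Unmatched sensors stay where they are. By Minkowski's inequality, the expected total cost is at most
$$\big(\sqrt{(1+o(1))k\kappa}+C\sqrt k\big)^2=(1+o(1))k\kappa.$$

*Coverage of good blocks.* On one hexagon, $\Psi^{-1}$ is within $O(\theta^2)$ in $C^1$ of an affine map with linear part $I+S$, where $|S|\le C\theta$. The second moment tensor of a regular hexagon is scalar, and
$$\tfrac12\operatorname{tr}\big((I+S)^{\mathsf T}(I+S)\big)=\det(I+S)+O(\theta^2).$$
So a cell $E$ has second moment $c_6|E|^2+O(\theta^2)$ about its site. Its mass $m=\int_E\lambda$ is $1+O(\theta)$. Its coverage cost is therefore at most
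$$c_6m^2+C\theta^2\le c_6(2m-1)+C\theta^2.$$
The leftover boundary strip of $Z$ costs $O(b)$. Using the count of sites, a good block costs at most $c_6\int_Z\lambda+C\theta^2b^2$.

*Coverage of bad blocks.* Let $d_Z$ be the $\ell^\infty$ distance, in blocks, from $Z$ to a good block. The bad blocks cost at most $Cb^4\sum_Zd_Z^2$. We claim that
$$\Pr\Big(\sum_Zd_Z^2>k/b^5\Big)=o(1/k).\tag{12}$$
It suffices to prove the bound $O(k^{-2})$ for a Poisson sample, since conditioning on exactly $k$ points multiplies probabilities by $O(\sqrt k)$.

In the Poisson sample the blocks are independent. By Chernoff's bound, each is bad with probability at most $p=e^{-c\Lambda^2}=o(b^{-3})$. If $b>k^{1/9}$, then $\Lambda\ge c\ln k$, and a union bound excludes all bad blocks.

Otherwise use $\Pr(d_Z>j)\le p^{(j+1)^2}$ for integers $0\le j\le\ln k$. Except with probability $O(k^{-2})$, every $d_Z$ is at most $\ln k$. The sum $\sum_Z\min(d_Z,\ln k)^2$ has mean $o(k/b^5)$, and one block changes it by at most $C\ln^4k$. By McDiarmid's inequality, it exceeds $k/b^5$ with probability at most $\exp(-ckb^{-8}/\ln^8k)$. This proves (12).

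Outside the event in (12), the final configuration has $F\le c_6k+C\theta^2k=c_6k+o(\delta k)$. It is $\delta$-optimal by Theorem 3. On the exceptional event we use $\mathcal E_\delta\le2k$, which contributes $o(1)$ to the expectation. ∎

## 8 Conclusions and Future work

Under the assumptions of Theorems 1 and 2, the feedback in the weighted-$D^2$ sampling cannot remove the logarithmic cost of approaching optimal coverage. Asymptotically it saves at most two thirds of the energy needed after independent sampling from the correct density. These statements concern large networks and small $\delta$, so they do not conflict with the simulations in [1].

We have not proved a matching upper bound for the weighted-$D^2$ sampling, and its true saving may be smaller. Finding its exact energy is the natural next question. The case of a grid comparable to the sensor spacing also remains open.

## Appendix: Proof of Theorem 4

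Take a Poisson process of *candidates* $(x,t,\rho)$ with intensity $\nu(dx)\,dt\,2\rho\,d\rho$. Each has a center $x$, a time $t$ and a closed disc $B(x,\rho)$. Accept a candidate, placing a sensor at its center, if its disc contains no earlier sensor. This gives the birth rate $D_{t-}^2\,d\nu$. We call this the *finite model*. The *planar model* uses candidates on $\mathbb R^2$, with $a\,dx$ in place of $\nu$ for a constant $a>0$. Its acceptances are defined after Lemma 7.

Call a candidate *viable* if its disc contains the disc of no earlier candidate. In the finite model also require $\rho<2\sqrt k$. Let $\bar D_t(y)$ be the infimum of $|y-x|+\rho$ over candidates up to time $t$, capped at $2\sqrt k$ in the finite model. This function is 1-Lipschitz, and a viable candidate after time $t$ has $\rho\le\bar D_t(x)$.

Once a candidate has arrived, its disc contains a sensor. Hence $D_t\le\bar D_t$, and only viable candidates are accepted. Both facts remain true if an extra sensor is inserted.

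A *chain* is a sequence of viable candidates, each earlier than its predecessor and centered in its predecessor's disc. The following estimates hold in both models. In the finite model we take $h,L\ge1$ and points in $\Omega$.

- **(A1)** $\Pr(\bar D_t(y)>h)\le e^{-cth^4}$. For $L\ge h$, $\Pr(\sup_{B(y,L)}\bar D_t>h)\le C(L/h)^2e^{-cth^4}$.
- **(A2)** For $L\ge h$, the expected number of chains with $n$ members that start in $B(y,L)$, with times at most $t$ and radii at most $h$, is at most $(L/h)^2(Cth^4)^n/n!$.
- **(A3)** The expected number of viable candidates centered in $B(y,L)$ with radius above $h$ is at most $CL^2/h^2$.

For (A1), consider candidates in $B(y,h/2)$ with radius at most $h/2$, and then use an $h/2$-net. For (A2), integrate over successive centers, radii and ordered times. For (A3), use (A1) to bound the expectation by
$$CL^2\int_h^\infty\!\!\int_0^\infty e^{-ct\rho^4}\,dt\,2\rho\,d\rho.$$
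The same integrand is integrable over all radii and bounded times. So in the planar model there are finitely many viable candidates in each bounded region of space and time.

**Lemma 7.** *In the planar model, almost surely, the chains starting in any bounded region by any finite time have finitely many members in total.*

*Proof:* Let $\mathcal B_L$ be the event that no chain starting in $B(0,L)$, at any time, has a center outside $B(0,2L)$. We first show that $\Pr(\mathcal B_1)>0$.

Put $t_j=2^{9j}$, $h_j=4^{-j}$ and $n_j=C_12^j$, where $C_1$ is a large integer. Consider the following three events.

1. For every $j\ge j_0$, we have $\bar D_{t_j}\le h_j$ on $B(0,2)$, and no chain of $n_j$ members centered in $B(0,2)$ has all times at most $t_{j+1}$ and all radii at most $h_j$.
2. No candidate centered in $B(0,2)$ has time at most $t_{j_0}$ and radius in $(h_{j_0},\rho_0]$.
3. Every candidate centered in $B(0,2)$ with radius above $\rho_0$ has a disc containing the disc of an earlier candidate centered outside $B(0,3)$.

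By (A1) and (A2), the $j$th condition of the first event fails with probability at most $C16^je^{-c2^j}$. Choose $j_0$ so that this event has positive probability and $\sum_{j\ge j_0}n_jh_j<1$. The calculation for (A3) shows that the third event has positive probability for large $\rho_0$. The second has positive probability because it excludes a set of finite intensity.

The first event depends only on candidates centered in $B(0,3)$ with radius at most $h_{j_0}$. Thus the three events depend on disjoint parts of the candidate space, and they are independent.

Suppose all three occur. A viable candidate centered in $B(0,2)$ has radius at most $h_{j_0}$ in the time window $(0,t_{j_0+1}]$, and at most $h_j$ in the window $(t_j,t_{j+1}]$ for $j>j_0$. Before leaving $B(0,2)$, a chain has fewer than $n_j$ members in window $j$. Their radii sum to less than one, so a chain from $B(0,1)$ cannot leave. Thus $\Pr(\mathcal B_1)>0$.

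The map $(x,t,\rho)\mapsto(2x,t/16,2\rho)$ preserves the intensity and maps chains to chains. Its iterates eventually move any compact set off any other, so it acts on the Poisson process as a mixing transformation. By the ergodic theorem, almost surely $\mathcal B_{2^j}$ occurs for infinitely many $j\ge0$. Local finiteness of the viable candidates completes the proof. ∎

Lemma 7 lets us define acceptance in the planar model by recursion over the viable candidates. The disc of a nonviable candidate contains the disc of an earlier viable one, and hence contains an earlier sensor. So the original acceptance rule holds for all candidates.

The resulting process is a translation-equivariant function of a Poisson process, and is therefore stationary and ergodic. Define $\beta=\mathrm ED_1(0)^2$ for $a=1$. It is finite by (A1), and positive by stationarity and local finiteness. Scaling gives
$$\mathrm ED_t(0)^2=\frac\beta{\sqrt{at}}.\tag{13}$$
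By the Mecke formula, the sensor density at time $t$ is $a\int_0^t\mathrm ED_s(0)^2ds=2\beta\sqrt{at}$.

*Proof of Theorem 4(a):* Every sensor in a unit square, except the first, comes from a candidate of radius below $\sqrt2$. Thus $X_2(U)$ is at most one plus a Poisson variable of bounded mean. The bound on $D_t$ follows from (A1). ∎

*Proof of Theorem 4(b):* Move the origin to $x_k$, and pass to a subsequence with $\lambda(x_k)\to\lambda_0$. We compare with the planar model with $a=\lambda_0^2/(4\beta^2)$.

Fix a bounded window. Let $\mathcal C$ be the set of members of planar chains starting there by time 2. By Lemma 7 and (A3), we can choose $L$, and then $h\ge L$, so that the following hold with probability arbitrarily close to one:

- The window and all discs of $\mathcal C$ lie in $B(0,L-1)$.
- In the finite model, $B(0,L)$ contains neither the initial sensor nor the center of a viable candidate with radius above $h$.

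Before rounding to the grid, the two candidate intensities on $B(0,3h)\times(0,2]\times(0,h]$ differ by $o(1)$ in total variation. Couple them to agree there with probability tending to one. Rounding moves each center by at most $\varepsilon\sqrt{2k}\to0$. With probability tending to one, it changes none of the finitely many inclusions among these centers and discs.

On these events, the members of $\mathcal C$ are viable in both models, and have the same earlier viable candidates in their discs. By induction on time, they are accepted in both models or in neither. Hence $X_t$ converges locally in law to the planar process. By (a), the moments of counts and of $D_t(0)$ converge as well.

Equation (13) now gives the first claim. The limiting sensor density is $\lambda_0\sqrt t$, and the mean ergodic theorem gives the second claim. One value of $b$ works for all $\lambda_0\in[c,C]$, because the limits are dilations of a single process by bounded factors. ∎

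*Proof of Theorem 4(c):* Run two copies of the finite model with the same candidates, inserting an extra sensor at $x$ at time $t\ge\eta$ in one of them. A candidate accepted in exactly one copy is viable. Its disc contains either $x$ or the center of an earlier candidate accepted in exactly one copy.

So every disagreement up to time 2, other than $x$, belongs to the set $\mathcal S$ of first members of chains whose times lie in $(\eta,2]$ and whose last disc contains $x$. It follows that
$$I_t(x)\le\mathrm E[\Xi\mid\mathcal F_t],\qquad\Xi=1+\sum_{z\in\mathcal S}(1+|x_z-x|)^2,$$
where $x_z$ is the center of $z$.

Let $L$ be large. By (A1), summed over dyadic annuli, we have
$$\bar D_\eta(y)\le\max(L,|y-x|)^{1/6}\quad\text{for all }y\in\Omega,$$
except with probability at most $C_\eta\exp(-c_\eta L^{2/3})$. Suppose this bound holds and one of these chains starts outside $B(x,L)$. The successor of its last member outside that ball is at distance at least $L/2$ from $x$. The rest of the chain therefore has at least $L^{5/6}/2$ members, all in $B(x,L)$ and with radii at most $L^{1/6}$. By (A2), such a chain exists with probability at most $C\exp(-cL^{5/6})$. Thus $\max_{z\in\mathcal S}|x_z-x|$ has a stretched exponential tail, uniformly in $k$ and $x$.

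Given the candidates up to time $\eta$, the number of viable candidates in a unit square $U$ during $(\eta,2]$ is dominated by a Poisson variable with mean $C\sup_{U\cap\Omega}\bar D_\eta^2$. By (A1), this number has bounded moments of every order. Summing over unit squares with Hölder's inequality gives $\|\Xi\|_4\le C_\eta$. Jensen's inequality then gives $\|I_t(x)\|_4\le C_\eta$. ∎
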